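# One Ultrametric for All Center Sets: Wanting Them All Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ultrametric, the optimal $k$-median, $k$-means and $k$-center clusterings for all $k$ can be found in the time it takes to sort. This paper asks how faithfully one ultrametric can represent these problems on data that is not ultrametric. We show that any ultrametric must misprice some set of centers by a factor $\Omega(\log n)$, even for certain $n$-point subsets of the line. We then show that this is almost the whole loss. Every metric has a single dominating ultrametric that preserves the cost of *every* center set, under *every* symmetric norm, within a factor $\log n\cdot(\log\log\log n)^{1+o(1)}$. In fixed dimension we obtain the exact order: $\Theta(\log n)$ for all norms at once, and $\Theta(1+(\log n)/z)$ for the $\ell_z$ cost alone.

## 1 Introduction

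A cluster tree is most useful when it can be fitted once and queried many times. Draganov et al. [7] build their SHiP framework on this idea. They prove that, given the tree of an ultrametric and a positive integer $z$, optimal $(k,z)$-clusterings for all $k$ can be found in sorting time and are nested. The same holds for $k$-center. These solutions are optimal for the tree, however, and need not be good for the data. In the experiments of [7], standard tree embeddings perform poorly, and the choice of ultrametric is named as a key limitation.

How good could the best ultrametric be? The classical answers are discouraging. A single tree may have to stretch some distance by $\Omega(n)$ [16]. Random trees avoid this in expectation [8], but only for a solution fixed before the tree is drawn, and not for squared distances.

**Our results.** We require one ultrametric to approximate the clustering cost of all $2^n-1$ center sets simultaneously. Points may not be moved, copied or reweighted. The best worst-case factor is as follows.

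| Data | Objectives served by one tree | Lower bound | Upper bound |
|---|---|---|---|
| Any metric | all symmetric norms | $\Omega(\log n)$ | $\log n\,(\log\log\log n)^{1+o(1)}$ |
| Fixed dimension | all symmetric norms | $\Omega(\log n)$ | $O(\log n)$ |
| Fixed dimension | one $\ell_z$ norm | $\Omega(1+\frac{\log n}{z})$ | $O(1+\frac{\log n}{z})$ |

The lower bounds hold on the line and apply to every way of fitting an ultrametric, including the relaxed ultrametrics of [7]. For the upper bounds, we know of no earlier guarantee of this kind below the factor $n-1$ that comes from preserving all pairwise distances.

## 2 Related Work

**Ultrametrics.** Following Bartal [2], Fakcharoenphol, Rao and Talwar [8] gave random dominating ultrametrics with expected stretch $O(\log n)$. Closest to our goal are the maximum gradient embeddings of Mendel and Naor [12], which reduce monotone clustering problems to ultrametrics at a loss of $O(\log^2 n)$. Both results bound the expected cost of a fixed solution. Single trees are known to preserve average distortion [1], the costs of all subgraphs if points may be copied [9], and all cuts of a graph [17]. Our theorems are an analogue of the last result for center sets.

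**Hierarchical Clustering.** For one objective fixed in advance, nested solutions can be within a constant of optimal for every $k$ [11, 13]. Cohen-Addad et al. [5] use tree embeddings to obtain fast hierarchical $k$-median algorithms. These methods supply one good solution for each $k$. They make no simultaneous promise about the costs of the other solutions.

**Center-Based Clustering.** Randomly shifted trees can distort squared distances by $\Omega(n)$ in expectation. Tree-based methods for $k$-means have therefore used several trees [4] or bicriteria guarantees [6]. Our single tree handles $k$-means directly.

Several of our tools are borrowed. The energy in Appendix A.4 is a multiscale variant of entropy-constrained quantization [3]. Deriving padding from the margin between two centers follows Miller, Peng and Xu [14]. Telescoping logarithms of sizes follows [8], and our exponential penalty is modeled on Seymour's region growing [18]. The greedy choice of heavy balls in Appendix A.5 resembles [13]. Nested partitions in which every cell has small boundary also appear, qualitatively, in tilings of amenable groups [15].

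## 3 Ultrametrics and Cost Distortion

Let $(X,d)$ be a metric space with $n\ge2$ points. Following [7], a *relaxed ultrametric* is a symmetric function $u:X\times X\to\mathbb R_{\ge0}$ with $u(x,y)\le\max\{u(x,v),u(v,y)\}$ for all $x,y,v$. Self-distances may be positive.

For a dissimilarity $\tau$, a nonempty $C\subseteq X$ and a real $z\ge1$, put
$$\tau(x,C)=\min_{c\in C}\tau(x,c),\qquad \mathrm{Cost}_z(\tau,C)=\Big(\sum_{x\in X}\tau(x,C)^z\Big)^{1/z}.$$
Because we take roots, a factor $D$ for $z=2$ is a factor $D^2$ for the usual $k$-means objective.

**Definition 3.1.** The *$z$-distortion* of $\tau$ is the least $D$ such that, after scaling $\tau$ by a positive constant,
$$\mathrm{Cost}_z(d,C)\le \mathrm{Cost}_z(\tau,C)\le D\cdot\mathrm{Cost}_z(d,C)\quad\text{for all nonempty }C\subseteq X.\tag{1}$$
An ultrametric $u$ is *$D$-faithful* if $u\ge d$ and $\|u(\cdot,C)\|\le D\|d(\cdot,C)\|$ for all nonempty $C$ and all symmetric norms on $\mathbb R^X$.

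A norm is symmetric if it is invariant under permutations and sign changes of the coordinates. This covers $k$-median, $k$-means, $k$-center and ordered $k$-median.

Although there are exponentially many center sets, one condition per tree node suffices. Define the *depth* of a nonempty set $Q\subsetneq X$ by
$$\mathrm{Depth}_z(Q)=\Big(\frac1{|Q|}\sum_{x\in Q}d(x,X\setminus Q)^z\Big)^{1/z}.$$

**Lemma 3.2.** *Let $\mathcal P_0,\dots,\mathcal P_h$ be partitions of $X$, each refining the next, where $\mathcal P_0$ consists of singletons and $\mathcal P_h=\{X\}$. Let $0=H_0<H_1<\dots<H_h$. Suppose every $Q\in\mathcal P_j$ has diameter at most $H_j$ and, unless $Q=X$, satisfies $\mathrm{Depth}_z(Q)\ge H_{j+1}/D$.*

*Put $u(x,y)=H_j$ for the least $j$ at which $x$ and $y$ share a cluster. Then $u\ge d$ is an ultrametric satisfying (1). If $z=1$, it is $D$-faithful.*

## 4 Center-Based Clustering through One Ultrametric

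We begin with the limit on what any fitting method can achieve.

**Theorem 4.1.** *Let $z\ge1$.*

*(a) For all $n,k\ge2$ there is an $n$-point subset of $\mathbb R$ on which every relaxed ultrametric has $z$-distortion at least*
$$\frac1{40}\min\Big\{k,\Big\lfloor\frac{\log_2 n}{z+2}\Big\rfloor\Big\}.$$
*This holds even if (1) is required only for $|C|\le k$.*

*(b) There are arbitrarily large metrics on which every tree metric, with additional vertices allowed, has $z$-distortion $\Omega((\log n)/z)$.*

Our main result nearly matches this in every metric space.

**Theorem 4.2.** *Every $n$-point metric has a $D$-faithful ultrametric with $D=O(\log n\cdot L\log L)$, where $L=\log\log\log n$. It can be found deterministically with a number of real arithmetic operations polynomial in $n$ and in the ratio $\Phi$ of the largest to the smallest nonzero distance.*

In bounded dimension the remaining gap disappears. A metric has *doubling dimension* at most $\kappa$ if each ball is covered by $2^\kappa$ balls of half its radius.

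**Theorem 4.3.** *For every $z\ge1$, every $n$-point metric of doubling dimension at most $\kappa$ has an ultrametric $u\ge d$ satisfying (1) with $D=O_\kappa(1+(\log n)/z)$. For $z=1$, it is $O_\kappa(\log n)$-faithful.*

**Proof Overview.** The lower bound places groups of geometrically decreasing size at $1,2,\dots,M$. To price a center in the last group correctly, the root of the tree must have height $\Omega(M)$. However the root splits the data, one side has constant depth, and the tree overcharges that side.

For the upper bounds, Lemma 3.2 asks that *every* cluster be deep, whereas random decompositions make clusters deep only on average. We obtain Theorem 4.2 by local search on an energy that rewards large clusters and penalizes points far from their clusters' hubs. A shallow cluster can be dissolved into its neighbors at a profit, so none survives.

The difficulty is that a moved point changes its penalty at many scales at once. We choose a penalty whose slope is at most its value. At a local optimum, that value is bounded by the logarithmic growth of the point's cluster, and these bounds telescope across scales. Theorem 4.3 uses a separate, explicit construction.

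## 5 Consequences for SHiP

**Corollary 5.1.** *Let $u$ be $D$-faithful. Fix any symmetric norm and any family of admissible center sets. Let $C$ be an optimal member for $u$, and assign each point to a $u$-nearest center. Then the true cost of this assignment and its cost in $u$ both lie between $\mathrm{OPT}$ and $D\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimum for $d$.*

*Proof.* The true cost is at least $\mathrm{OPT}$. Since $u\ge d$, it is at most $\|u(\cdot,C)\|$. If $C^*$ is optimal for $d$, then $\|u(\cdot,C)\|\le\|u(\cdot,C^*)\|\le D\cdot\mathrm{OPT}$. ∎

Thus, after one fit, every hierarchy that the algorithm of [7] extracts is $D$-approximate on the original data at every $k$. The associated elbow curves, measured in $\mathrm{Cost}_z$, are pointwise within a factor $D$ of the true ones. The objective and any constraints on the centers may be chosen after seeing the tree.

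## 6 Conclusions and Limitations

One ultrametric can price all center sets at an almost logarithmic loss, and a logarithmic loss is unavoidable. Our bounds match in fixed dimension. In general metrics they differ by the factor $L\log L$, which we have not been able to remove.

The local search is far slower than fitting a cover tree, and we make no empirical claims. The lower bounds concern the representation of costs. They do not prevent a method from finding better centers for one particular objective.

## References

[1] I. Abraham, Y. Bartal, O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. SODA 2007.

[2] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.

[3] P. Chou, T. Lookabaugh, R. Gray. Entropy-constrained vector quantization. IEEE Trans. ASSP, 1989.

[4] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Fast and accurate $k$-means++ via rejection sampling. NeurIPS 2020.

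[5] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Parallel and efficient hierarchical $k$-median clustering. NeurIPS 2021.

[6] V. Cohen-Addad, D. Woodruff, S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. FOCS 2023.

[7] A. Draganov, P. Weber, R. Jørgensen, A. Beer, C. Plant, I. Assent. Ultrametric cluster hierarchies: I want 'em all! NeurIPS 2025. arXiv:2502.14018.

[8] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.

[9] B. Haeupler, D. E. Hershkowitz, G. Zuzic. Deterministic tree embeddings with copies for algorithms against adaptive adversaries. arXiv:2102.05168.

[10] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

[11] G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput., 2010.

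[12] M. Mendel, A. Naor. Maximum gradient embeddings and monotone clustering. Combinatorica, 2010.

[13] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[14] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

[15] T. Downarowicz, D. Huczek, G. Zhang. Tilings of amenable groups. J. Reine Angew. Math., 2019.

[16] Y. Rabinovich, R. Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. Discrete Comput. Geom., 1998.

[17] H. Räcke. Minimizing congestion in general networks. FOCS 2002.

[18] P. Seymour. Packing directed circuits fractionally. Combinatorica, 1995.

## A Proofs for Sections 3 and 4

### A.1 Overview and Notation

We first prove the depth criterion, then the lower bounds, and then the two constructions. The only external result we use is the existence of expanders, in Theorem 4.1(b). We write $B(x,r)$ for the closed ball in $(X,d)$. Clusters at different levels are distinct objects even when they contain the same points.

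### A.2 Depth Controls All Center Sets

*Proof of Lemma 3.2.* Nestedness makes $u$ an ultrametric, and the diameter bounds give $u\ge d$.

Fix $C$. For each $x\notin C$, take the highest-level cluster that contains $x$ and misses $C$. These clusters partition $X\setminus C$. If $Q\in\mathcal P_j$ is one of them, then every $x\in Q$ has $u(x,C)=H_{j+1}$ and $d(x,C)\ge d(x,X\setminus Q)$. Hence
$$\sum_{x\in Q}u(x,C)^z=|Q|H_{j+1}^z\le D^z\sum_{x\in Q}d(x,C)^z.$$
Summing over $Q$ gives (1).

For $z=1$, replace the coordinates of $d(\cdot,C)$ in each such $Q$ by their average. The new vector is a convex combination of permutations of the old one, so no symmetric norm increases. It is also coordinatewise at least $u(\cdot,C)/D$. Symmetric norms are monotone on nonnegative vectors, so $u$ is $D$-faithful. ∎

### A.3 Lower Bounds

*Proof of Theorem 4.1(a).* Let $M$ be the minimum in the statement. We may assume $M\ge2$, since distortion is at least $1$. Put $a=2^{\lceil z\rceil+1}$, so that $a\ge2^{z+1}$ and $a^M\le n$.

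Choose sets $G_i\subset[i,i+1/n]$ with $|G_i|=a^{M-i}$ for $2\le i\le M$. Put all remaining points in $G_1\subset[1,1+1/n]$. Then $|G_1|\ge n-2a^{M-2}\ge n/2$.

Let $u$ satisfy (1) for $|C|\le k$, and let $U$ be its largest value. A center $c\in G_M$ is at distance at least $M/4$ from all of $G_1$. Applying (1) to $\{c\}$ gives $nU^z\ge\frac n2(M/4)^z$, so $U\ge M/8$.

Fix $x_0\in G_1$, and set
$$A=\{x_0\}\cup\{x:u(x,x_0)<U\},\qquad R=X\setminus A.$$
If $R$ were empty, the strong triangle inequality would make every value of $u$ smaller than $U$. Thus $R\ne\emptyset$. The same inequality gives $u(x,c)=U$ whenever $x\in R$ and $c\in A$.

Let $j\ge2$ be the first index with $G_j\subseteq R$, or $j=M+1$ if there is none. Form $C$ by taking one point of $A$ from each of $G_1,\dots,G_{j-1}$. Then $|C|\le k$ and $\mathrm{Cost}_z(u,C)^z\ge|R|U^z$.

Under $d$, the groups before $G_j$ contribute at most $n\cdot n^{-z}\le1$ to the $z$-th power of the cost. Points of $G_{j+s}$ are within $s+2\le2^{s+1}$ of $C$. So the remaining groups, if any, contribute at most
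$$|G_j|\sum_{s\ge0}a^{-s}2^{z(s+1)}\le2^{z+1}|G_j|\le2^{z+1}|R|.$$
Therefore $\mathrm{Cost}_z(d,C)^z\le5^z|R|$, and $D\ge U/5\ge M/40$. ∎

*Proof of Theorem 4.1(b).* There are a constant $\gamma>0$ and arbitrarily large connected $3$-regular graphs in which every set $Q$ of at most $n/2$ vertices has at least $\gamma|Q|$ vertices adjacent to its complement [10]. Let $d$ be the metric of such a graph.

By repeatedly removing these boundary vertices, we see that at most $(1-\gamma)^s|Q|$ points of $Q$ are farther than $s$ from $X\setminus Q$. Thus
$$\mathrm{Depth}_z(Q)^z\le\sum_{s\ge0}(s+1)^z(1-\gamma)^s\le(c_0z)^z$$
for a constant $c_0$.

Let a tree metric $\tau$ satisfy (1). Choose a tree vertex $v$ whose removal leaves at most $n/2$ points of $X$ in each component. For the point set $Q$ of a component,
$$\sum_{x\in Q}\tau(x,v)^z\le\mathrm{Cost}_z(\tau,X\setminus Q)^z\le(c_0zD)^z|Q|.$$
Let $c\in X$ be nearest to $v$. Then $\tau(x,c)\le2\tau(x,v)$ for all $x$, so $\mathrm{Cost}_z(\tau,\{c\})\le2c_0zD\,n^{1/z}$. Since the degree is $3$, at least half the vertices are at distance $\Omega(\log n)$ from $c$. The left inequality in (1) now gives $D=\Omega((\log n)/z)$. ∎

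### A.4 General Metrics

#### A.4.1 The Energy and Its Moves

Set
$$S=\max\{16,1+\ln n\},\qquad m=\log_2S,\qquad \alpha=1-\tfrac1m,$$
$$\beta=S/m,\qquad g=\ln(5m),\qquad q=\lceil\log_2(4g)\rceil.$$
Then $m\ge4$, $4\le\beta\le S$ and $4\le q\le S$.

Scale $d$ so that its smallest nonzero distance is $4g$. Let $t_j=2^j$ and $w_j=t_j^\alpha$, and let $h$ be least with $t_h\ge\operatorname{diam}X$. Since $\alpha\ge3/4$,
$$w_j\ge1\quad\text{and}\quad\sum_{i=0}^jw_i\le3w_j.\tag{2}$$

The penalty function is
$$\Psi(r)=\beta\exp\big(\min\{g,\max\{0,r-g\}\}\big).$$
It equals its minimum $\beta$ on $[0,g]$ and its maximum $5S$ on $[2g,\infty)$. Moreover, $\ln\Psi$ is $1$-Lipschitz.

A *configuration* consists of partitions $\mathcal P_0,\dots,\mathcal P_h$, each refining the next, and a *hub* in $X$ for each cluster. A hub need not belong to its cluster. Let $N_j(x)$ and $c_j(x)$ be the size and hub of the level-$j$ cluster of $x$, and put $N_j(x)=1$ for $j<0$. Write $\Psi_j(x)=\Psi(d(x,c_j(x))/t_j)$. Define
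$$F_y(x)=\sum_{j=0}^hw_j\Big[\Psi\Big(\frac{d(x,c_j(y))}{t_j}\Big)-\ln N_j(y)\Big],\qquad E=\sum_{x\in X}F_x(x).$$
Thus $F_y(x)$ is the price that $x$ would pay in the clusters of $y$. The energy $E$ has a *penalty part* and a *size part*. The size part is $-\sum_jw_j\sum_{Q\in\mathcal P_j}\varphi(|Q|)$, where $\varphi(N)=N\ln N$ and $\varphi(0)=0$.

We allow three moves. Each preserves nestedness. Emptied clusters are discarded, and surviving clusters keep their hubs.

- **Detach.** Choose $0\le i\le j\le h$ and a set $A$, which is a single point if $i=0$ and a level-$(i-1)$ cluster otherwise. At each level $i,\dots,j$, remove $A$ from its cluster and make it a new cluster. The new hub is the point itself in the first case and the hub of $A$ in the second.
- **Follow.** One point joins, at every level, the cluster of another point.
- **Dissolve.** Choose a cluster $Q\ne X$. Simultaneously, each $x\in Q$ follows a fixed nearest point $y(x)\in X\setminus Q$.

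Call a configuration *stable* if no move lowers $E$ by more than $1/4$. By (2), every configuration has $|E|\le15nSt_h$, and $t_h\le8g\Phi$. There are polynomially many moves to try. Local search therefore reaches a stable configuration within the time claimed in Theorem 4.2.

**Lemma A.1.** *(a) Detaching a set $A\ni x$ up to level $j$ raises the size part by at most $3w_j|A|\big(1+\ln(N_j(x)/|A|)\big)$.*

*(b) If the points $x$ of a set $A$ simultaneously follow points $y(x)\notin A$, then $E$ changes by at most*
$$\sum_{x\in A}\big[F_{y(x)}(x)-F_x(x)\big]-\sum_j\ \sum_{Q\in\mathcal P_j\text{ emptied}}w_j|Q|,$$
*where all quantities are evaluated before the move.*

*Proof.* By convexity,
$$\varphi(N')\ge\varphi(N)+(1+\ln N)(N'-N).\tag{3}$$
If $N'=0$, the left side exceeds the right by exactly $N$.

For (a), inequality (3) gives $\varphi(N)-\varphi(N-|A|)-\varphi(|A|)\le|A|(1+\ln(N/|A|))$. At each affected level $N\le N_j(x)$. Now sum using (2).

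For (b), sum (3) over the clusters of level $j$, where $N$ and $N'$ are the old and new sizes. The differences $N'-N$ add up to zero. So $\sum_Q\varphi(|Q|)$ grows by at least $\sum_{x\in A}[\ln N_j(y(x))-\ln N_j(x)]$, plus the sizes of the emptied clusters. Weighting by $w_j$ and including the change in penalties gives the claim. ∎

#### A.4.2 Structure of a Stable Configuration

Fix a stable configuration. We first bound the radii of its clusters.

**Lemma A.2.** *For all $x$ and $j$, we have $d(x,c_j(x))<2gt_j$.*

*Proof.* Otherwise, detach $\{x\}$ at levels $0,\dots,j$. No penalty increases, and the one at level $j$ falls by $(5S-\beta)w_j\ge4Sw_j$. The size part rises by at most $3Sw_j$. This contradicts stability. ∎

Next, a point can have a large penalty only where its cluster grows quickly.

**Lemma A.3.** *For all $x$ and $j$,*
$$\Psi_j(x)\le6\beta+9\ln\frac{N_j(x)}{N_{j-q}(x)}.$$

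*Proof.* If $j\ge q$, let $A$ be the level-$(j-q)$ cluster of $x$ and detach it at levels $j-q+1,\dots,j$. If $j<q$, detach $A=\{x\}$ at levels $0,\dots,j$. In both cases $|A|=N_{j-q}(x)$.

By Lemma A.2 and $2^q\ge4g$, the diameter of $A$ is at most $t_j$. Since $\ln\Psi$ is $1$-Lipschitz, each $x'\in A$ had $\Psi_j(x')\ge\Psi_j(x)/e$ before the move.

After the move, each point of $A$ is within $gt_i$ of its hub at every affected level $i$, again by Lemma A.2. Its penalties there therefore take the minimum value $\beta$. By Lemma A.1(a), the energy falls by at least
$$w_j|A|\Big[\frac{\Psi_j(x)}e-\beta-3-3\ln\frac{N_j(x)}{N_{j-q}(x)}\Big].$$
Stability bounds the bracket by $1/4$. The claim follows from $\beta\ge4$. ∎

This allows us to control all scales together.

**Lemma A.4.** *For all $x\ne y$, we have $F_y(x)-F_y(y)\le30qS\,d(x,y)^\alpha$.*

*Proof.* Let $\delta=d(x,y)$. The size terms cancel. By (2), the levels with $t_j<\delta$ contribute at most $5S\cdot3\delta^\alpha$.

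A level with $t_j\ge\delta$ contributes at most
$$w_j\big(e^{\delta/t_j}-1\big)\Psi_j(y)\le2w_j\frac\delta{t_j}\Psi_j(y)=2\delta^\alpha\Big(\frac\delta{t_j}\Big)^{1/m}\Psi_j(y).$$
The factors $(\delta/t_j)^{1/m}$ are at most $1$, and their sum is at most $1/(1-2^{-1/m})\le2m$. The logarithms in Lemma A.3 are nonnegative and telescope:
$$\sum_{j=0}^h\ln\frac{N_j(y)}{N_{j-q}(y)}\le q\ln n\le qS.$$
These levels therefore contribute at most $2\delta^\alpha(12\beta m+9qS)=(24+18q)S\delta^\alpha$. The total is at most $(39+18q)S\delta^\alpha\le30qS\delta^\alpha$. ∎

**Lemma A.5.** *Every level-$j$ cluster $Q\ne X$ has $\mathrm{Depth}_1(Q)\ge t_j/(7680\,qS)$.*

*Proof.* For $x\ne y$, consider the move in which $y$ follows $x$. Stability and Lemma A.1(b) give $F_y(y)-F_x(y)\le1/4$. Applying Lemma A.4 twice,
$$\begin{aligned}F_y(x)-F_x(x)&=[F_y(x)-F_y(y)]+[F_y(y)-F_x(y)]+[F_x(y)-F_x(x)]\\&\le60qS\,d(x,y)^\alpha+\tfrac14.\end{aligned}$$

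Now consider dissolving $Q$, which empties it. Stability and Lemma A.1(b) give
$$-\tfrac14\le60qS\sum_{x\in Q}d(x,X\setminus Q)^\alpha+\tfrac14|Q|-w_j|Q|.$$
Since $w_j\ge1$, the average of $d(x,X\setminus Q)^\alpha$ over $Q$ is at least $t_j^\alpha/(120qS)$. By concavity of $r\mapsto r^\alpha$,
$$\mathrm{Depth}_1(Q)\ge t_j(120qS)^{-1/\alpha}.$$
Finally, $1/\alpha=1+1/(m-1)$ and $120qS\le S^4=2^{4m}$. Hence $(120qS)^{1/(m-1)}\le2^{16/3}<64$. ∎

#### A.4.3 Proving Theorem 4.2

By Lemma A.2, level-$j$ clusters have diameter less than $4gt_j$. In particular, $\mathcal P_0$ consists of singletons. Append $\mathcal P_{h+1}=\{X\}$, and set $H_j=4gt_j$ for $1\le j\le h+1$. By Lemma A.5, Lemma 3.2 applies with $z=1$ and $D=8g\cdot7680\,qS$. Since $S=O(\log n)$, $g=O(L)$ and $q=O(\log L)$, this proves the theorem. ∎

### A.5 Doubling Metrics

We use the standard packing bound. For $s\ge1$, a ball of radius $sr$ contains at most $(4s)^\kappa$ points at pairwise distances greater than $r$. This follows by covering it with balls of radius at most $r/2$.

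Define
$$\omega(s,\theta)=2(8s)^\kappa(s+2)e^\theta,\qquad K=1+\omega(5,5)+\sum_{s=1}^\infty\omega(s,11-s).$$
Choose $b\ge\max\{16,4K\}$ so large that $30+2\kappa\ln(4\rho)\le\rho$ for all $\rho\ge b$, and
$$\sum_{\rho\in\{b,b^2,\dots\}}\omega\Big(7\rho,\ 15-\tfrac12\sqrt\rho+\kappa\ln(4\rho)\Big)\le1.\tag{4}$$
Both $K$ and $b$ depend only on $\kappa$.

Scale the smallest nonzero distance to $11$. In this section put
$$t_j=b^j,\qquad \Lambda=10+\frac{\ln n}z,\qquad \eta_j(x)=\frac1z\ln|B(x,t_j)|.$$

#### A.5.1 Peaks and Anchors

Say that $y$ *covers* $x$ at level $j$ if
$$\eta_j(x)\le\eta_j(y)+10-d(x,y)/t_j.$$
Scan the points in nonincreasing order of $\eta_j$. A point becomes a *level-$j$ peak* if no earlier peak covers it. Let $p_j(x)=x$ if $x$ is a peak, and otherwise let $p_j(x)$ be an earlier peak that covers $x$.

**Lemma A.6.** *At every level $j$:*

1. *The peak $p_j(x)$ covers $x$, satisfies $\eta_j(p_j(x))\ge\eta_j(x)$, and lies within $\Lambda t_j$ of $x$.*
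2. *Distinct peaks are more than $10t_j$ apart.*
3. *For every peak $y$ and every point $x$, we have $\eta_j(x)\le\eta_j(y)+d(x,y)/t_j$.*

*Proof.* The first two claims follow from the scan order and $0\le\eta_j\le(\ln n)/z$.

For the third, let $p=p_j(x)$. If $p$ is not earlier than $y$, then $\eta_j(x)\le\eta_j(p)\le\eta_j(y)$. Otherwise $p$ covers $x$ but not $y$. Subtracting the two inequalities gives $\eta_j(x)-\eta_j(y)<(d(y,p)-d(x,p))/t_j\le d(x,y)/t_j$. ∎

Every point is a level-$0$ peak. At the first level $h$ with $10t_h\ge\operatorname{diam}X$, there is exactly one peak.

Let $y$ be a level-$i$ peak, let $j<i$, and let $x\in B(y,5t_i)$. Write $\sigma=d(x,p_j(x))/t_j$. Lemma A.6 and $\eta_j\le\eta_i$ give
$$\eta_j(x)\le\eta_i(p_j(x))+10-\sigma\le\eta_i(y)+15-\sigma/2.\tag{5}$$

Put $\rho=t_i/t_j$. By the packing bound, $B(y,t_i)$ is covered by at most $(4\rho)^\kappa$ balls of radius $t_j$ centered in it. So some $x^*\in B(y,t_i)$ has $\eta_j(x^*)\ge\eta_i(y)-\kappa\ln(4\rho)$. For this point, (5) gives $\sigma\le30+2\kappa\ln(4\rho)\le\rho$. We call $a_{ij}(y)=p_j(x^*)$ the *level-$j$ anchor* of $y$. It satisfies
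$$d(a_{ij}(y),y)\le2t_i,\qquad \eta_j(a_{ij}(y))\ge\eta_i(y)-\kappa\ln(4\rho).\tag{6}$$

#### A.5.2 Building the Tree

The tree's nodes are the peaks at levels $0,\dots,h$. For $1\le j<i$, let $\varepsilon(i,j)=\Lambda t_j$ if $\Lambda t_j\le t_i$, and $\varepsilon(i,j)=\sqrt{t_it_j}$ otherwise. For $0\le j<i$, put
$$r(i,j)=2t_i+\sum_{l=1}^j\big(\varepsilon(i,l)+5t_l\big).$$
Summing geometric series and using $b\ge16$,
$$r(i,j)\le t_i\Big(2+\frac b{b-1}+\frac1{\sqrt b-1}+\frac5{b-1}\Big)\le5t_i.$$

A level-$i$ peak $y$ *claims* a level-$j$ peak $x$ if $j<i$ and $d(x,y)\le r(i,j)$. By Lemma A.6(2), each peak has at most one claimant per level.

Let $x$ be a level-$(j-1)$ peak. If it is unclaimed, its parent is $p_j(x)$. Otherwise let $y$ be its claimant of lowest level $i\ge j$, and choose the parent as follows.

- If $i=j$, the parent is $y$. We call this a *forced* edge.
- If $i>j$ and $d(x,p_j(x))\le\varepsilon(i,j)$, the parent is $p_j(x)$.
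- Otherwise, the parent is $a_{ij}(y)$. We call this an *anchor* edge.

The edges that are neither forced nor anchor edges are *ordinary*.

By Lemma A.6(1), an anchor edge can occur only when $t_i<\Lambda t_j$, and then $d(x,p_j(x))>\sqrt{t_it_j}$. Its length is at most $7t_i$. Consequently, every edge into level $j$ has length at most $7\Lambda t_j$.

The *cluster* of a peak is its set of descendant leaves.

**Lemma A.7.** *Every peak descends from all of its claimants. In particular, the cluster of a level-$i$ peak $y$ contains $B(y,2t_i)$.*

*Proof.* We induct on the difference of levels. Suppose that $y$ at level $i$ claims $x$ at level $j-1$. Let $y'$, at level $l$, be the lowest claimant of $x$.

If $l<i$, then $d(y',y)\le5t_l+r(i,j-1)\le r(i,l)$, so $y$ claims $y'$. By induction, $x$ descends from $y'$ and $y'$ descends from $y$.

If $l=i$, then $y'=y$. When $i=j$, it is the parent of $x$. When $i>j$, the parent is within either $r(i,j-1)+\varepsilon(i,j)$ or $2t_i$ of $y$. Both bounds are at most $r(i,j)$. So $y$ claims the parent, and induction applies.

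The last assertion follows from $r(i,0)=2t_i$ for $i\ge1$, and is trivial for $i=0$. ∎

It remains to show that this ball holds a substantial share of its cluster.

**Lemma A.8.** *The cluster $Q$ of a level-$j$ peak $y$ satisfies*
$$\sum_{v\in Q}\Big(1+\frac{d(v,y)}{t_j}\Big)^z\le K^z|B(y,t_j)|.$$

*Proof.* We induct on $j$, the case $j=0$ being trivial. Let $x$ be a child of $y$, with cluster $Q_x$. The induction hypothesis, Lemma A.7 and $b\ge4K$ give
$$\sum_{v\in Q_x}d(v,x)^z\le(Kt_{j-1})^z|B(x,t_{j-1})|\le(t_j/4)^z|Q_x|.$$
By Markov's inequality, at least half of $Q_x$ lies in $B(x,t_j/2)$. By Minkowski's inequality, $Q_x$ contributes at most $|Q_x|(2+d(x,y)/t_j)^z$ to the sum in the lemma.

For $s\ge1$, say that a group of children has *type $(s,\theta)$* if each member $x$ satisfies $d(x,y)\le st_j$ and $\eta_j(x)\le\eta_j(y)+\theta$. Take a maximal subset of the group with pairwise distances greater than $t_j/2$. It has at most $(8s)^\kappa$ members, and their radius-$t_j$ balls together contain at least half of every $Q_x$ in the group. These clusters are disjoint, so their total size is at most $2(8s)^\kappa e^{z\theta}|B(y,t_j)|$. Since $z\ge1$, the group contributes at most $\omega(s,\theta)^z|B(y,t_j)|$.

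We divide the children into groups by their edges.

- *Ordinary edges.* Here $y$ covers $x$. For each integer $s\ge1$, the children with $s-1\le d(x,y)/t_j<s$ have type $(s,11-s)$.
- *Forced edges.* These children have type $(5,5)$, by Lemma A.6(3).
- *Anchor edges.* Group these children by the level $i>j$ of their lowest claimant, and let $\rho=t_i/t_j$. Inequality (5) applies with $\sigma>\sqrt\rho$. Together with (6), it shows that the group has type $(7\rho,\,15-\frac12\sqrt\rho+\kappa\ln(4\rho))$.

By (4) and the definition of $K$, the values $\omega$ of all groups sum to at most $K$. Their $z$-th powers therefore sum to at most $K^z$. ∎

#### A.5.3 Proving Theorem 4.3

The clusters form nested partitions, from the singletons up to $\{X\}$. A level-$j$ cluster has diameter at most $14\Lambda\sum_{l\le j}t_l\le16\Lambda t_j$, so we take $H_j=16\Lambda t_j$ for $j\ge1$.

Let $Q\ne X$ be the cluster of a level-$j$ peak $y$. By Lemma A.7, every point of $B(y,t_j)$ is at distance at least $t_j$ from $X\setminus Q$. By Lemma A.8, $|Q|\le K^z|B(y,t_j)|$. Hence $\mathrm{Depth}_z(Q)\ge t_j/K$.

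Lemma 3.2 now applies with $D=16bK\Lambda=O_\kappa(1+(\log n)/z)$. ∎
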